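# Convergence of Bounded Analytic EV-Baselines along Non-Oscillating Policy Paths via a Time-Dependent Łojasiewicz Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical-variance (EV) method of Kaledin, Golubev and Belomestny trains a baseline alongside the policy so as to minimize the variance of the gradient estimate. Its convergence was left open. The baseline descends a nonconvex landscape that the policy keeps deforming, possibly too slowly for known Łojasiewicz arguments to apply. We prove a Łojasiewicz theorem with no condition on this speed. A bounded gradient curve of a $C^1$ globally subanalytic potential has finite length whenever the parameters of the potential follow a non-oscillating solution of a globally subanalytic differential equation.

For finite episodic problems, real-analytic baselines with bounded iterates, and explicit ranges of power-law steps, we deduce almost sure convergence of the baseline to a single point in two settings. The first is an analytic policy with bounded iterates and steps of order $1/n$, whose limit satisfies a local Polyak–Łojasiewicz inequality. The second is a tabular softmax policy, when every policy reaches every state and optimal actions are unique. There we also find the limiting criterion and, for tabular baselines, the exact asymptotic variance gain over the value baseline.

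## 1 Introduction

Reinforcement learning looks for a decision rule that collects as much reward as possible in a random environment. Policy-gradient methods parametrize the rule and follow Monte Carlo estimates of the gradient of its expected return [1]. These estimates are noisy. The usual remedy is to subtract a baseline, which changes their variance but not their mean.

Advantage actor-critic (A2C) fits the baseline to the returns by least squares, although the value function is in general not the baseline of least variance [2, 3]. Kaledin, Golubev and Belomestny [4] train the baseline on the empirical variance itself. They report reductions of up to $10^3$ in CartPole, about the same reduction as A2C in several other tasks, and often little effect on the reward. Their discussion of the limiting variance supposes that the policy parameters $\theta_n$ and the baseline parameters $\phi_n$ converge. They pose this convergence as an open question.

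Two lines of work come close. Classical two-timescale theory [5], on which recent actor-critic analyses still build [6], asks the fast variable to have a unique globally attracting equilibrium. A neural baseline has many equilibria, and they need not be isolated. The method of Łojasiewicz [7, 8] handles such equilibria in a *fixed* landscape, also for stochastic gradient descent [9, 10]. It tolerates perturbations that decay roughly like $t^{-1-\varepsilon}$ [11, 12]. Slower changes have been treated under convexity [13].

The EV-scheme falls outside these results even in simple cases. With policy steps $\alpha/n$, the distance to a nondegenerate maximum can decay like $n^{-\alpha\lambda}$, where $\lambda$ is the smallest curvature. With baseline steps $n^{-q}$, the accumulated perturbation $\sum_n n^{-q-\alpha\lambda}$ is then infinite when $\alpha\lambda\le 1-q$. We show that such slow changes do not prevent convergence, provided they do not oscillate.

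### 1.1 Main Contributions

- We prove that bounded gradient curves have finite length in a subanalytic landscape driven by a non-oscillating solution of a subanalytic differential equation (Theorem 1). Neither convexity nor a decay rate is needed. To our knowledge this is new even for an analytic loss with weight decay $t^{-1/2}$.
- For analytic policies and baselines with bounded iterates, and steps $\alpha/n$ and $\beta n^{-q}$ with $2/3<q<1$, we prove almost sure convergence of $(\theta_n,\phi_n)$ under a condition on the policy limit alone (Theorem 4). A local Polyak–Łojasiewicz inequality suffices. Nothing is assumed about the critical points of the baseline.
- For tabular softmax policies, with reachable states, unique optimal actions, bounded baseline iterates and suitable power-law steps, we prove convergence to the optimal policy and to a critical point of an explicit criterion (Theorem 5). For tabular baselines this gives the exact limiting gain over the value baseline (Corollary 6).

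## 2 EV-Algorithms

### 2.1 Preliminaries

Consider a Markov decision problem with a finite state set $\mathcal S$, $N\ge2$ actions, rewards $R(s,a)$ and any initial distribution. The transition graph is acyclic, so every episode $X=(S_0,A_0,S_1,\dots)$ terminates. A finite-horizon problem takes this form once time is part of the state. A discount factor can then be absorbed into the rewards and the baseline.

The policy $\pi_\theta(a|s)>0$ is real-analytic in $\theta\in\mathbb R^D$, and the baseline $b_\phi(s)$ is real-analytic in $\phi\in\mathbb R^d$. This includes networks with tanh, softplus or Mish activations, but not ReLU.

Put $G_i=\sum_{j\ge i}R(S_j,A_j)$ and $J(\theta)=\mathbb E G_0$. The estimate
$$
g(\theta,\phi;X)=\sum_i\big(G_i-b_\phi(S_i)\big)\nabla_\theta\log\pi_\theta(A_i|S_i)
$$
has mean $\nabla J(\theta)$ for every $\phi$. Its variance is
$$
V(\theta,\phi)=L(\theta,\phi)-|\nabla J(\theta)|^2,\qquad L(\theta,\phi)=\mathbb E|g|^2 .
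$$
There are finitely many episodes, so $J$ and $L$ are analytic.

### 2.2 The Two-Timescale Scheme

At iteration $n$, draw $K$ independent episodes from $\pi_{\theta_n}$. Let $g_1,\dots,g_K$ be their gradient estimates and $\bar g$ the average. The scheme of [4] is
$$
\theta_{n+1}=\theta_n+\alpha_n\bar g,\qquad \phi_{n+1}=\phi_n-\beta_n\nabla_\phi\widehat V . \tag{1}
$$
The version EVm uses $\widehat V=K^{-1}\sum_k|g_k|^2$. The version EVv, for $K\ge2$, subtracts $|\bar g|^2$ from this. The conditional mean of $\nabla_\phi\widehat V$ is $\nabla_\phi L$ for EVm and $(1-1/K)\nabla_\phi L$ for EVv, so we can treat both together. The steps are
$$
\alpha_n=\alpha n^{-p},\qquad \beta_n=\beta n^{-q},\qquad \alpha,\beta>0 .
$$

## 3 Theoretical Guarantees

The mean motion of $\theta_n$ does not depend on the baseline. Thus $\phi_n$ performs gradient descent in a landscape driven from outside. We first treat such systems in general. All proofs are in the Supplementary Materials.

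### 3.1 Gradient Curves in a Moving Landscape

Unless another structure is named, *definable* means globally subanalytic [14]. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. Adding the exponential gives the structure $\mathbb R_{\rm an,exp}$. Both structures are *o-minimal*: their subsets of the line are finite unions of points and intervals [14, 15].

We call a $C^1$ curve $k:[t_0,\infty)\to\mathbb R^M$ *tame* if it satisfies two assumptions.

**Assumption 1.** The first coordinate is $k_1(t)=t$, and $k'=h(k)$ for a definable map $h$.

**Assumption 2 (no oscillation).** For each definable $E\subset\mathbb R^M$, either $k(t)\in E$ for all large $t$, or $k(t)\notin E$ for all large $t$.

**Theorem 1.** *Let $k$ be a tame curve in a definable open set $O$. Let $B\subset\mathbb R^d$ be an open ball, and let $W:O\times B\to\mathbb R$ be definable and $C^1$. Suppose that a locally absolutely continuous curve $\phi:[t_0,\infty)\to B$ satisfies*
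$$
\phi'(t)=-\nabla_\phi W\big(k(t),\phi(t)\big)+e(t),\qquad |e(t)|=O(t^{-1-\varepsilon}),
$$
*for some $\varepsilon>0$. Then $\int_{t_0}^\infty|\phi'(t)|\,dt<\infty$. In particular, $\phi(t)$ converges.*

The landscape $W(k(t),\cdot)$ need not converge or stay bounded. The term $e$ will absorb sampling and discretization errors.

**Corollary 2.** *Let $f_1,\dots,f_r$ be analytic on $\mathbb R^d$. Let $\lambda_1(t),\dots,\lambda_r(t)$ be defined for large $t$ and built from $t$ and constants by arithmetic operations, $\exp$ and $\log$. Then every bounded solution of $\phi'=-\sum_j\lambda_j(t)\nabla f_j(\phi)$ has finite length as $t\to\infty$.*

This covers slowly vanishing regularization and growing penalties for nonconvex analytic problems.

Assumption 2 cannot be dropped. Take $k=(t,x)$ with
$$
x(t)=t^{-1/4}(\cos\log t,\sin\log t),\qquad W=x_1^2(\phi-1)^2+x_2^2(\phi+1)^2 .
$$
Assumption 1 holds, $x$ has finite length, and $W$ is convex in $\phi$. The equation reads $\phi'=-2t^{-1/2}(\phi-\cos(2\log t))$. Hence $\phi(t)-\cos(2\log t)\to0$, and $\phi$ has no limit.

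### 3.2 Verifying the Assumptions for Analytic Policies

Call a critical point $\theta_*$ of $J$ *tame* if every solution of $\Theta'=\nabla J(\Theta)$ converging to it is, for large times, definable in some o-minimal expansion of $\mathbb R_{\rm an,exp}$.

**Proposition 3.** *A critical point $\theta_*$ is tame if the Polyak–Łojasiewicz inequality $|J(\theta)-J(\theta_*)|\le C|\nabla J(\theta)|^2$ holds near it.*

The inequality holds at nondegenerate critical points. It also holds on manifolds of critical points whose Hessian is nondegenerate in the normal directions.

**Theorem 4.** *Let $p=1$ and $2/3<q<1$. Almost surely on the event that $(\theta_n,\phi_n)$ is bounded:*

1. *$\theta_n$ converges to a critical point $\theta_*$ of $J$;*
2. *if $\theta_*$ is tame, then $\phi_n$ converges to a point $\phi_*$ with $\nabla_\phi V(\theta_*,\phi_*)=0$.*

Part 1 is known [9, 10]. Part 2 is the new statement. It also gives convergence of the whole covariance matrix of $g$, since that matrix is continuous in $(\theta,\phi)$.

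### 3.3 Softmax Policies

Now let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The parameters go to infinity and the variance tends to zero for every fixed baseline, so the limiting problem needs a rescaling.

**Assumption 3.** Every deterministic policy visits every state with positive probability. Every state $s$ has a unique optimal action $a_*(s)$.

The first part holds, for example, if episodes can start in any state. We use the following notation.

- $J_*$, $v_*$ and $Q_*$ are the optimal return, state values and action values.
- $\Delta(s,a)=v_*(s)-Q_*(s,a)$ is the action gap.
- $\nu_*(s)$ is the probability that the optimal policy visits $s$.
- $\sigma^2(s,a)$ is the variance of the return from taking $a$ in $s$ and acting optimally afterwards.

Put $\Gamma_n=\alpha n^{1-p}/(1-p)$ and
$$
\mathcal L(\phi)=\frac2N\sum_{s}\sum_{a\ne a_*(s)}\frac{\sigma^2(s,a)+\big(Q_*(s,a)-b_\phi(s)\big)^2}{\Delta(s,a)} . \tag{2}
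$$

**Theorem 5.** *Let Assumption 3 hold, and let $1/2<p<1$ and $2p/3<q\le p$. Almost surely on the event that $\phi_n$ is bounded:*

1. *for all $s$ and $a\ne a_*(s)$,*
$$
\pi_{\theta_n}(a|s)\sim\frac1{N\nu_*(s)\Delta(s,a)\Gamma_n},\qquad J_*-J(\theta_n)\sim\frac{|\mathcal S|(N-1)}{N\Gamma_n};
$$
2. *$\phi_n$ converges to a critical point $\phi_*$ of $\mathcal L$;*
3. *$\Gamma_nV(\theta_n,\phi_n)\to\mathcal L(\phi_*)$.*

The proof of part 1 works for any bounded baselines chosen from past data. In this setting, variance reduction therefore leaves the leading term of the reward gap unchanged.

### 3.4 Relation to A2C

At the optimal policy, least squares fits the returns of the optimal actions, with weights $\nu_*(s)$. By (2), EV ends up fitting the returns of the *suboptimal* actions, with weights $1/\Delta(s,a)$. The visiting probabilities cancel.

Let $\Delta_{\rm ar}(s)$ and $\Delta_{\rm har}(s)$ be the arithmetic and harmonic means of the $N-1$ positive gaps at $s$. Let $\chi(s)$ be the average of $\sigma^2(s,a)/\Delta(s,a)$ over $a\neq a_*(s)$. Write $V^{\rm val}(\theta)$ for the variance obtained with the exact value function of $\pi_\theta$ as the baseline.

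**Corollary 6.** *In the setting of Theorem 5, run EVm with $b_\phi(s)=\phi_s$. Then $\phi_n$ is bounded, and almost surely*
$$
b_{\phi_n}(s)\to v_*(s)-\Delta_{\rm har}(s),\qquad
\frac{V(\theta_n,\phi_n)}{V^{\rm val}(\theta_n)}\to1-\frac{\sum_s\Delta_{\rm har}(s)}{\sum_s\big(\Delta_{\rm ar}(s)+\chi(s)\big)} .
$$
*The limiting ratio is less than one. It is zero exactly when $\chi\equiv0$ and, in each state, all positive gaps are equal.*

Chung et al. [3] observed that the minimum-variance baseline typically lies below the value function. The corollary gives the limiting difference. It also shows that the gain grows without bound for two actions and deterministic transitions. CartPole has both features, although the experiments of [4] use neural policies and are not covered by the corollary.

## 4 Conclusion

Bounded gradient curves in a subanalytic landscape converge under tame changes of any speed. This yields convergence of the EV-scheme with nonconvex analytic baselines in the two settings above, and identifies what the scheme minimizes for softmax policies.

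The question of [4] is not settled here in full generality. Boundedness is assumed except in Corollary 6, and the steps are restricted as stated. Whether every critical point of an analytic $J$ is tame is a strong form of the non-oscillation conjecture for gradients (see [16]), which we do not address.

# Supplementary Materials

## A Proofs

### A.1 Verification of the Assumptions

A curve that is definable in an o-minimal expansion of $\mathbb R_{\rm an,exp}$ satisfies Assumption 2, because $\{t:k(t)\in E\}$ is then a finite union of points and intervals.

#### A.1.1 Proof of Corollary 2

▷ Let the coordinates of $k$ be $t$ and all subexpressions of the $\lambda_j$. Their derivatives are rational functions of $k$, and $k$ is definable in $\mathbb R_{\rm an,exp}$. So $k$ is tame. Apply Theorem 1 on a ball containing the solution. □

#### A.1.2 Proof of Proposition 3

**Lemma 7.** *Let $f$ be an analytic vector field with $f(x_*)=0$, and let $Df(x_*)$ have real spectrum. A solution converging exponentially fast to $x_*$ is, for large times, definable in $\mathbb R_{\rm an,exp}$.*

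▷ The solution eventually lies in the local strong stable manifold. This manifold is analytic and tangent to the spectral subspace of the negative eigenvalues [17].

By the Poincaré–Dulac theorem [18], an analytic field with negative spectrum is locally analytically conjugate to a polynomial field with only resonant terms. In the equation for a coordinate with eigenvalue $\lambda$, the nonlinear resonant terms involve only coordinates whose eigenvalues are closer to zero. Solving successively, each coordinate at time $\tau$ is a polynomial in $\tau$ times $e^{\lambda\tau}$. These functions and the restricted conjugacy are definable in $\mathbb R_{\rm an,exp}$. □

▷ To prove Proposition 3, let $\Theta(\tau)\to\theta_*$ and put $E=J(\theta_*)-J(\Theta)\ge0$. Eventually $E'=-|\nabla J|^2\le-E/C$. By Cauchy–Schwarz, $\int_\tau^{\tau+1}|\Theta'|\le E(\tau)^{1/2}$, so $\Theta$ converges exponentially fast. The Hessian of $J$ is symmetric, and Lemma 7 applies. □

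### A.2 Proof of the Main Theorem

The proof uses curves of least slope as in [8], and differentiation along a definable selection as in [16, 19]. Rescaling and then working near an asymptotic critical value is modelled on [16]. The closing energy estimate is that of [11]. The additional idea is to measure time by the slowest scale of the driving curve. On that clock, the time dependence of every bounded definable function is exponentially small, in the sense of Lemma 9.

#### A.2.1 The Slowest Clock

All statements in this section are for sufficiently large $t$. Call a set *$k$-definable* if it has the form $\{(t,y):(k(t),y)\in E\}$ with $E$ definable, and likewise for maps. Let $\mathcal H$ be the set of germs at infinity of the functions $f(k(t))$ with $f$ definable.

We use the standard properties of definable sets [14]: closure under first-order definitions, definable choice, $C^1$ cell decomposition, and uniform bounds on the number of components in a family. Also, as $u\downarrow0$, a definable function of $u$ either vanishes or is asymptotic to $Cu^\rho$ with $C\neq0$ and $\rho$ rational.

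By Assumption 2, the curve $k$ eventually stays in one cell of any decomposition. Together with Assumption 1, this has three consequences.

- Each $f\in\mathcal H$ is $C^1$ and has constant sign, and $f'\in\mathcal H$. Hence $f$ has a limit in $[-\infty,\infty]$.
- The fibres of a $k$-definable subset of the $(t,v)$-plane consist of finitely many points and intervals, with endpoints in $\mathcal H\cup\{\pm\infty\}$.
- For a $k$-definable map of $(t,v)$, finitely many graphs $v=c(t)$ with $c\in\mathcal H$ cut the plane into open bands. On each band the map is either undefined, or $C^1$ with $k$-definable partial derivatives of constant sign.

Assumption 2 says that $k$ determines a complete type over $\mathbb R$, and $\mathcal H$ is the model generated by a realization of that type. Two published theorems therefore apply.

**(V) Valuation inequality** [15, 20]. Among any $M+1$ nonzero elements of $\mathcal H$, some product of integer powers, with exponents not all zero, has a finite nonzero limit.

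**(D) Definability of types** [21]. If $E$ is definable, so is $\{y:(k(t),y)\in E\text{ for all large }t\}$.

The next lemma is a standard property of Hardy fields of finite rank [22].

**Lemma 8.** *There is $\ell\in\mathcal H$ with $\ell\to\infty$ such that the following holds with $\kappa=\ell'/\ell>0$. Each $f\in\mathcal H$ with a finite limit $f_\infty$ satisfies, for some $\delta>0$,*
$$
|f-f_\infty|\le\ell^{-\delta},\qquad |f'|\le\kappa\ell^{-\delta}.
$$

▷ For elements tending to $+\infty$, write $f\prec\tilde f$ if $f^n=o(\tilde f)$ for every $n$. A chain $f_0\prec\dots\prec f_M$ would contradict (V), since the largest element with a nonzero exponent sends the product to $0$ or $\infty$. As $t\in\mathcal H$, there is a minimal element $\ell$.

Suppose $f\ne f_\infty$. By minimality, $|f-f_\infty|^{-n}/\ell$ has a positive, possibly infinite, limit for some $n$. Thus $f-f_\infty=o(\ell^{-\delta})$ for $\delta=1/(2n)$. The quotient $f'/(\ell^{-\delta})'$ belongs to $\mathcal H$ and so has a limit. By l'Hôpital's rule this limit is zero. □

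From now on $\nabla=\nabla_\phi$, and $\delta>0$ may decrease finitely many times.

**Lemma 9.** *Let $U(t,\phi)$ be bounded and $C^1$ on an open $k$-definable set $\Omega\subset(t_0,\infty)\times B$. Suppose that $U$ and its partial derivatives are $k$-definable. Then, for some $\delta>0$ and all large $t$, uniformly on the fibre $\Omega_t$,*
$$
|\partial_tU|\le\kappa\ell^{-\delta}(1+|\nabla U|).
$$

▷ Define an element of $\mathcal H$ by
$$
w(t)=\min\Big\{\kappa,\ \sup_{\Omega_t}\frac{|\partial_tU|}{1+|\nabla U|}\Big\},
$$
where $\sup\emptyset=0$. We may assume $w>0$. Definable choice gives a curve $y(t)\in\Omega_t$, with coordinates in $\mathcal H$, on which the quotient is at least $w/2$. By the chain rule,
$$
\partial_tU(t,y(t))=\frac{d}{dt}U(t,y(t))-\langle\nabla U,y'\rangle .
$$
Hence $w/2\le|\frac d{dt}U(t,y(t))|+|y'|$. Both $U(t,y(t))$ and $y(t)$ are bounded, so Lemma 8 gives $w\le\kappa\ell^{-\delta}$. In particular $w<\kappa$, and so $w$ equals the supremum. □

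Put $F(t,\phi)=W(k(t),\phi)/\kappa(t)$. We may take $\varepsilon$ rational. Lemma 8 applied to $t^{-\varepsilon}$ then gives
$$
\phi'=-\kappa\nabla F+e,\qquad |e|\le\kappa\ell^{-\delta}.
$$
Since $e$ is integrable, it suffices to prove that
$$
\int^\infty\kappa\,|\nabla F(t,\phi(t))|\,dt<\infty. \tag{3}
$$
For $U$ as in Lemma 9, and almost every large $t$ with $(t,\phi(t))\in\Omega$, we have
$$
\frac{d}{dt}U(t,\phi(t))\le\kappa\Big[\ell^{-\delta}(1+2|\nabla U|)-\langle\nabla U,\nabla F\rangle\Big]. \tag{4}
$$

#### A.2.2 Trapping the Value of the Potential

Define the least slope on a level set by
$$
m(t,v)=\inf\{|\nabla F(t,y)|:\ y\in B,\ F(t,y)=v\},\qquad\inf\emptyset=\infty .
$$

**Lemma 10.** *We have $\int_{\mathbb R}dv/m(t,v)\le C$, with $C$ independent of $t$.*

▷ For $\eta>0$ and $v$ in the range of $F(t,\cdot)$, choose a point $y(t,v,\eta)\in B$ on that level with $|\nabla F|\le m+\eta$. The choice can be made $k$-definable. As functions of $v$, the coordinates of $y$ are bounded, and they are $C^1$ and monotone on a uniformly bounded number of intervals. Thus $\int|\partial_vy|\,dv\le C$.

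Differentiating $F(t,y)=v$ gives $1\le(m+\eta)|\partial_vy|$. Integrate and let $\eta\downarrow0$. □

Write $v(t)=F(t,\phi(t))$. Fix $c\in\mathcal H$ and apply (4) to $U=F-c$ on $\{|F-c|<1\}$. Suppose that $v(t)=c(t)$ and $m(t,v(t))\ge1$ at a large time $t$. By continuity, $|\nabla F|\ge1/2$ along the curve at nearby times. So $v-c$ is strictly decreasing near $t$. A continuous function that is strictly decreasing near each of its zeros has at most one zero. This proves the following barrier property.

**(B)** *If $m(t,v(t))\ge1$ at all large zeros of $v-c$, then eventually $v\ne c$.*

Let $Z_t=\{v:m(t,v)<1\}$. It has a bounded number of components and, by Lemma 10, bounded measure. Its closed $1$-neighbourhood is therefore a finite union of intervals of bounded length, with endpoints in $\mathcal H$. These endpoints lie outside $Z_t$, so (B) applies to each of them. Hence one of two cases occurs.

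- **Steep case:** $m(t,v(t))\ge1$ for all large $t$.
- **Flat case:** $v-c$ is bounded for some $c\in\mathcal H$.

#### A.2.3 The Steep Case

Where $1\le m<\infty$, choose a $k$-definable point $y(t,v)\in B$ with $F(t,y)=v$ and $|\nabla F(t,y)|\le2m$. Cut the plane into bands adapted to $y$. In the steep case (B) applies to every $c\in\mathcal H$, so $(t,v(t))$ eventually stays in one open band.

On this band $y$ is $C^1$, and each $\partial_vy_i$ has a constant sign $\epsilon_i$. Put
$$
\Psi(t,v)=\sum_i\epsilon_iy_i(t,v),\qquad U(t,\phi)=\Psi\big(t,F(t,\phi)\big).
$$
The function $U$ is bounded, and $\partial_v\Psi\ge|\partial_vy|\ge1/(2m)$. Thus $\nabla U$ is a positive multiple of $\nabla F$, and $|\nabla U|\ge1/2$. Since also $|\nabla F|\ge1$, inequality (4) gives
$$
\frac{dU}{dt}\le\kappa|\nabla U|\big(4\ell^{-\delta}-|\nabla F|\big)\le-\tfrac14\kappa|\nabla F| .
$$
Integration proves (3).

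#### A.2.4 The Flat Case

Put $U=F-c$ on a set $\{|F-c|<C\}$ containing the curve. Use $\tau=\log\ell$ as time, so that $d\tau=\kappa\,dt$. By (4),
$$
\frac{dU}{d\tau}\le-\tfrac12|\nabla F|^2+3e^{-\delta\tau}. \tag{5}
$$
Hence $U$ converges along the curve. Adding a constant to $c$, we may assume that $U\to0$.

We next derive a Łojasiewicz inequality with an exponentially small defect. By (D), the function
$$
m_\infty(u)=\lim_{t\to\infty}\min\{1,m(t,c(t)+u)\}
$$
is definable. Lemma 10 and Fatou's lemma give $\int_{-1}^1du/m_\infty(u)<\infty$. On each side of zero, $m_\infty$ is therefore asymptotic to a positive multiple of a power of $|u|$ with exponent less than one. So there are a rational $\rho\in(1/2,1)$ and $u_0>0$ such that
$$
m_\infty(u)>|u|^\rho\qquad\text{for }0<|u|\le u_0 .
$$

Consider the exceptional set
$$
\{u:\ 0<|u|\le u_0,\ \ m(t,c(t)+u)\le|u|^\rho\}.
$$
It has finitely many components, whose endpoints lie in $\mathcal H$ and converge. Each fixed $u$ is eventually outside it, so each component shrinks to a point. Decrease $u_0$ to exclude the components with a nonzero limit. By Lemma 8, the others lie in $[-\ell^{-\delta},\ell^{-\delta}]$. Consequently, along the curve,
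$$
|U|^\rho\le|\nabla F|+e^{-\delta\rho\tau}. \tag{6}
$$

Fix one $\delta$ for which (5) and (6) both hold, and put
$$
E=U+\frac4\delta e^{-\delta\tau},\qquad P=|\nabla F|+e^{-\delta\tau/2}.
$$
By (5),
$$
-\frac{dE}{d\tau}\ge\tfrac12|\nabla F|^2+e^{-\delta\tau}\ge \tfrac13P^2 .
$$
Thus $E$ decreases strictly to zero and is positive. By (6) and $\rho>1/2$, we have $E^\rho\le CP$. It follows that
$$
-\frac d{d\tau}E^{1-\rho}\ge\frac{1-\rho}{3C}\,P\ge\frac{1-\rho}{3C}\,|\nabla F| .
$$
Integration proves (3), and with it Theorem 1. □

### A.3 From Iterates to Curves

Given a sequence $\zeta_n$ and an exponent $c\in(0,1]$, define its *$c$-filter* by
$$
z_1=0,\qquad z_{n+1}=(1-n^{-c})z_n+\zeta_{n+1}.
$$

**Lemma 11.** *Let $0<\omega\le1$, and let $\zeta_{n+1}$ be martingale differences for a filtration $(\mathcal F_n)$. Suppose that, with $\mathcal F_n$-measurable $C_n$,*
$$
|\zeta_{n+1}|\le C_nn^{-\omega},\qquad\mathbb E\big[|\zeta_{n+1}|^2\,\big|\,\mathcal F_n\big]\le C_nn^{-\omega-c}.
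$$
*Then $z_n=O(n^{-\omega/2}\log n)$ almost surely on $\{\sup_nC_n<\infty\}$.*

▷ Multiplying $\zeta_{n+1}$ by $1\{C_n\le C\}$, for each integer $C$, reduces the claim to constant $C_n=C$. We have
$$
z_{n+1}=\sum_{j\le n}w_j\zeta_{j+1},\qquad w_j=\prod_{i=j+1}^n(1-i^{-c})\le j/n .
$$
Thus $w_jj^{-\omega}\le n^{-\omega}$. Also $\sum_jw_jj^{-c}\le1$, by telescoping. So each summand, and the sum of the conditional variances, is at most $Cn^{-\omega}$. Apply Freedman's inequality to each coordinate, and then the Borel–Cantelli lemma. □

The next two lemmas are deterministic.

**Lemma 12.** *Let $c\in(1/2,1]$, $r>1-c$ and $\eta>0$. Let $(t,t^{-c},x(t))$ be tame with $x(t)\to x_*$, and let $H$ be analytic near $\{x_*\}\times\mathbb R^d$. Suppose that $\phi_n$ is bounded and*
$$
\phi_{n+1}=\phi_n-\eta n^{-c}\nabla_\phi H(x_n,\phi_n)+\zeta_{n+1}.
$$
*If $x_n-x(n)$ and the $c$-filter of $\zeta$ are both $O(n^{-r})$, then $\phi_n$ converges to a critical point of $H(x_*,\cdot)$.*

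▷ The sequence $y_n=\phi_n-z_n$ is bounded and satisfies
$$
y_{n+1}=y_n-\eta n^{-c}\nabla_\phi H(x(n),y_n)+O(n^{-c-r}).
$$
The coordinates of $tx'(t)$ have limits, and these must vanish because $x$ is bounded. So $x'=O(1/t)$. The linear interpolation of $y_n$ therefore satisfies
$$
y'=-\eta t^{-c}\nabla_\phi H(x(t),y)+O\big(t^{-c-r}+t^{-2c}\big).
$$
Theorem 1 shows that $y_n$ converges, and hence so does $\phi_n$. The gradient vanishes at the limit because $\sum n^{-c}=\infty$. □

The following is a standard shadowing argument; compare [23].

**Lemma 13.** *Let $f$ be $C^1$ near $x_*$, with $f(x_*)=0$. Suppose that $x_n\to x_*$ and*
$$
x_{n+1}=x_n+f(x_n)/n+O(n^{-2})+\zeta_{n+1},
$$
*where the $1$-filter of $\zeta$ is $O(n^{-r_0})$ with $r_0\le1$. Then for each $r\in(0,r_0)$ there is a solution of $\xi'=f(\xi)$, converging to $x_*$, such that $x_n=\xi(\log n)+O(n^{-r})$.*

▷ Interpolate $x_n-z_n$ linearly at the times $\log n$. This gives a curve $y(\tau)\to x_*$ with $y'-f(y)=O(e^{-r_0\tau})$.

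Put $A=Df(x_*)$. Increase $r$ slightly, if necessary, so that $A+rI$ has no eigenvalue on the imaginary axis. In the norm $\sup_{\tau\ge\tau_0}e^{r\tau}|\cdot|$, the equation $w'=Aw+h$ has a linear solution operator $h\mapsto w$ that is bounded independently of $\tau_0$. To construct it, integrate the spectral components with real part below $-r$ from $\tau_0$, and the others from infinity.

The curve $\xi=y+w$ solves $\xi'=f(\xi)$ if
$$
h=\big[f(y+w)-f(y)-Aw\big]-\big[y'-f(y)\big].
$$
As $\tau_0\to\infty$, the first bracket has Lipschitz constant $o(1)$ on the unit ball, and the second has norm $o(1)$. The contraction principle provides $w$. □

### A.4 Proof of Theorem 4

▷ Write the policy update as $\theta_{n+1}=\theta_n+(\alpha/n)\nabla J(\theta_n)+\zeta_{n+1}$. On the event of boundedness, Lemma 11 applies with $\omega=c=1$. Lemma 12, with $H=-J$ and constant $x$, gives part 1.

Since $q>2/3$, we can fix $r$ with $1-q<r<q/2$. By Lemma 13 there is a gradient curve $\Theta\to\theta_*$ such that
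$$
\theta_n=x(n)+O(n^{-r}),\qquad x(t)=\Theta(\alpha\log t).
$$
We have $x'=\alpha\nabla J(x)/t$. So if $\theta_*$ is tame, the curve $(t,t^{-q},x(t))$ is tame.

The noise in the baseline update satisfies Lemma 11 with $\omega=c=q$, so its $q$-filter is $O(n^{-r})$. Lemma 12 with $H=L$ gives part 2. □

### A.5 Proof of Theorem 5

Write $\pi_n$, $\nu_n$, $v_n$ and $Q_n$ for the policy, visiting probabilities, state values and action values at $\theta_n$. The policy-gradient formula is
$$
\partial_{\theta(s,a)}J(\theta_n)=\nu_n(s)\,\pi_n(a|s)\big(Q_n(s,a)-v_n(s)\big). \tag{7}
$$
By acyclicity, visiting probabilities are multilinear in the action distributions. Assumption 3 therefore bounds $\nu_n(s)$ away from zero.

#### A.5.1 Convergence to the Optimal Policy

Clipping the baseline at each integer level reduces part 1 to uniformly bounded baselines. The function $J$ is bounded and has a Lipschitz gradient. The noise is bounded and centred, $\sum\alpha_n=\infty$, and $\sum\alpha_n^2<\infty$. Under these conditions $\nabla J(\theta_n)\to0$ almost surely [24].

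The series of noise terms also converges almost surely. Adding its tail to $\theta_n$ gives a sequence with
$$
\bar\theta_n-\theta_n\to0,\qquad\bar\theta_{n+1}=\bar\theta_n+\alpha_n\nabla J(\theta_n).
$$
By (7), $\sum_a\bar\theta_n(s,a)$ does not depend on $n$. We use this conservation law in the spirit of [25].

Proceed by backward induction along the acyclic graph. Fix $s$, omit it from the notation, and suppose that the policy converges to the optimal one at all later states. Then $Q_n(a)\to Q_*(a)$. By (7), all limit points of $v_n$ lie in the finite set $\{Q_*(a)\}$. Since $v_{n+1}-v_n\to0$, the sequence $v_n$ converges.

Suppose that its limit is below $v_*$, and put $\Lambda_n=\sum_{j<n}\alpha_j\pi_j(a_*)$. By (7), for some $c_0>0$,
$$
\bar\theta_n(a_*)\ge c_0\Lambda_n-C .
$$
Let $u>0$. Whenever $\bar\theta_n(a)\le-u$, we then have $\pi_n(a)\le Ce^{-u}\pi_n(a_*)$. Summing (7) from the last time at which $\bar\theta(a)>-u$, or from the start, gives
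$$
\bar\theta_n(a)\ge-u-C-Ce^{-u}\Lambda_n ,
$$
with $C$ independent of $u$. Conservation now yields
$$
c_0\Lambda_n\le C(1+u)+Ce^{-u}\Lambda_n .
$$
Taking $u$ large shows that $\Lambda_n$ is bounded. Then all logits are bounded below, hence bounded by conservation. So $\pi_n(a_*)$ is bounded away from zero, which forces $\Lambda_n\to\infty$. This is a contradiction. Thus $v_n\to v_*$ and $\pi_n(a_*)\to1$.

#### A.5.2 The Rate

Fix $s$ again and put $\lambda_a=\nu_*(s)\Delta(s,a)$ for $a\ne a_*$. We have $\pi_n(a)\sim e^{\bar\theta_n(a)-\bar\theta_n(a_*)}$, so (7) gives
$$
e^{-\bar\theta_{n+1}(a)}-e^{-\bar\theta_n(a)}\sim\lambda_a\alpha_ne^{-\bar\theta_n(a_*)} .
$$
Let $Y_n=\sum_{j<n}\alpha_je^{-\bar\theta_j(a_*)}$. It tends to infinity, since otherwise all logits would be bounded. Hence $e^{-\bar\theta_n(a)}\sim\lambda_aY_n$. By conservation, $e^{\bar\theta_n(a_*)}\sim C_0Y_n^{N-1}$ for some $C_0>0$.

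It follows that $C_0(Y_{n+1}^N-Y_n^N)\sim N\alpha_n$, and so $C_0Y_n^N\sim N\Gamma_n$. Therefore $\pi_n(a)\sim1/(N\lambda_a\Gamma_n)$. The performance-difference identity
$$
J_*-J(\theta_n)=\sum_{s,a}\nu_n(s)\pi_n(a|s)\Delta(s,a)
$$
completes part 1.

#### A.5.3 A Tame Approximation of the Policy

Parametrize the policy by the odds $o(s,a)=e^{\theta(s,a)-\theta(s,a_*)}$, for $a\ne a_*$. By (7), the mean increment of $\log o$ is $\alpha_n\Phi(o)$, where $\Phi$ is analytic near zero. In each state,
$$
\Phi_a(o)=-\lambda_ao_a-\sum_{a'\ne a_*}\lambda_{a'}o_{a'}+O(|o|^2).
$$
Put $\epsilon_n=1/\Gamma_n$, $u_n=\log(o_n/\epsilon_n)$ and $x_n=(u_n,\epsilon_n)$. By part 1, $x_n\to x_*=(u_*,0)$, where $e^{u_{*,a}}=1/(N\lambda_a)$.

Since $\alpha_n/\Gamma_n=(1-p)/n$, the sequence $x_n$ satisfies the recursion of Lemma 13 with
$$
f(u,\epsilon)=(1-p)\big(\mathbf 1+\Phi(\epsilon e^u)/\epsilon,\ -\epsilon\big).
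$$
This field is analytic near $x_*$ and vanishes there. Up to the factor $1-p$, its Jacobian at $x_*$ is block triangular. The diagonal blocks are $-(I+\mathbf 1\mathbf 1^\top)/N$, one for each state, and $-1$. All eigenvalues are real and negative.

The score $\psi_i=\nabla_\theta\log\pi(A_i|S_i)$ equals $e_{A_i}-\pi(\cdot|S_i)$ in the block of $S_i$ and is zero elsewhere. Hence
$$
|\psi_i|^2\le2,\qquad\mathbb E\Big[\sum_i|\psi_i|^2\,\Big|\,\mathcal F_n\Big]=O(|o_n|)=O(n^{p-1}). \tag{8}
$$
The noise in $x_n$ thus satisfies Lemma 11 with $\omega=p$ and $c=1$. For every $r\in(0,p/2)$, Lemma 13 gives a solution $\xi$ with
$$
x_n=\xi(\log n)+O(n^{-r}).
$$
This solution converges to a hyperbolic sink, and therefore does so exponentially fast. By Lemma 7, the curve $(t,t^{-c},\xi(\log t))$ is tame for every $c$.

#### A.5.4 Convergence of the Baseline

No state is visited twice, so the scores of an episode are orthogonal. Therefore
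$$
|g|^2=\sum_i|\psi_i|^2\big(G_i-b_\phi(S_i)\big)^2 . \tag{9}
$$
As a function of $(o,\phi)$, the mean $L$ is analytic near $o=0$, and
$$
L=2\sum_s\nu_*(s)\sum_{a\ne a_*}o(s,a)\Big[\sigma^2(s,a)+\big(Q_*(s,a)-b_\phi(s)\big)^2\Big]+O(|o|^2).
$$
Thus $H(u,\epsilon,\phi)=L(\epsilon e^u,\phi)/\epsilon$ is analytic near $\{x_*\}\times\mathbb R^d$, and $H(x_*,\cdot)=\mathcal L$.

The mean baseline increment is $-\eta n^{-c}\nabla_\phi H(x_n,\phi_n)$, where $\eta>0$ and $c=1-p+q\in(2/3,1]$. For both EVm and EVv, $|\nabla_\phi\widehat V|$ is at most a constant times the sum of the squared scores in the batch. By (8), the baseline noise has size $O(n^{-q})$ and conditional variance
$$
O(n^{-2q+p-1})=O(n^{-q-c}).
$$
By Lemma 11, its $c$-filter is $O(n^{-q/2}\log n)$.

Because $q>2p/3$, we can choose $r$ with $1-c=p-q<r<q/2\le p/2$. Lemma 12 gives part 2. Finally, $|\nabla J(\theta_n)|^2=O(\Gamma_n^{-2})$, so
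$$
\Gamma_nV(\theta_n,\phi_n)=H(x_n,\phi_n)+O(1/\Gamma_n)\to\mathcal L(\phi_*).
$$
This is part 3. □

### A.6 Proof of Corollary 6

▷ By (8) and (9), once $4\beta_n\le1$, the EVm update replaces each $\phi_s$ by a convex combination of itself and observed returns. So $\phi_n$ is bounded.

The function $\mathcal L$ is now a strictly convex quadratic. Its only critical point is the average of the values $Q_*(s,a)$, $a\ne a_*$, with weights $1/\Delta(s,a)$. This average equals $v_*(s)-\Delta_{\rm har}(s)$. Substituting in (2) gives
$$
\mathcal L(\phi_*)=\frac{2(N-1)}N\sum_s\big(\chi+\Delta_{\rm ar}-\Delta_{\rm har}\big)(s),\qquad
\mathcal L(v_*)=\frac{2(N-1)}N\sum_s\big(\chi+\Delta_{\rm ar}\big)(s).
$$
Since $v_n\to v_*$, continuity of $H$ gives $\Gamma_nV^{\rm val}(\theta_n)\to\mathcal L(v_*)>0$. Dividing proves the formula for the ratio. The last assertion follows because the harmonic mean is at most the arithmetic mean, with equality exactly when all the gaps coincide. □
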